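\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}[1]{\noindent\textbf{\textit{#1:}}}

\begin{document}

\title{Removing the Union-Bound Factor at Every Node of a Tree Network with Associated Traffic and Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
End-to-end bounds in stochastic network calculus pay for one union bound per node. At utilization $\rho$ close to one, each costs a factor of order $(1-\rho)^{-2}$. We remove this factor at all nodes of an in-tree network with heterogeneous servers, multi-hop cross traffic and any work-conserving scheduling. The flows and service processes are assumed to be mutually independent, stationary and associated (positively dependent) in time, with finite effective bandwidths. At decay rate $\theta$, a node then contributes a factor $1+\theta/\gamma$, or $1+2\theta/\gamma$ in the most general case, where $\gamma$ is found from an inequality between effective bandwidths. If each of the $N$ nodes has spare capacity at least $\delta$ and a local sub-Gaussian variance parameter at most $v$, the mean end-to-end backlog is at most $3.05\,Nv/\delta$, and this order is optimal. For a tandem of identical M/M/1 queues, at every load, our factor exceeds the exact moment generating function of a node's backlog by at most one.
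\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{xact} end-to-end distributions are known for few queueing networks. Stochastic network calculus offers tail bounds instead, and covers correlated traffic, random service and unknown schedulers. For independent flows and servers, its moment generating function version \cite{chang,fidler} reaches tree networks with arbitrary cross traffic \cite{bns}. Apart from burst constants, the bound on the end-to-end backlog is
\begin{equation}
P\{B>x\}\le e^{-\theta x}\prod_h\frac{1}{1-e^{-\theta\Delta_h(\theta)}},
\label{union}
\end{equation}
where $\Delta_h(\theta)>0$ is the effective capacity of node $h$ minus the effective bandwidths of its flows. Each factor comes from a union bound over the start of a busy period. At a node with spare capacity $\delta$ and nonzero variance, $\theta=O(\delta)$ and $\theta\Delta_h(\theta)=O(\delta^2)$. For $N$ such nodes, (\ref{union}) is therefore trivial until $x$ has order $N\delta^{-1}\log(1/\delta)$, whereas product-form networks have backlog of order $N/\delta$. The bound also diverges as the time slot shrinks.

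At a single node, martingale inequalities avoid this loss \cite{kingman,duffield,pc}. Angrishi and Killat \cite{ak} proposed to avoid it along a whole tandem by means of demisubmartingale inequalities. Their argument needs a horizon-free bound on a supremum over both endpoints of an interval, and that supremum grows with the horizon. Bouillard \cite{bouillard} showed that the analysis is unsound. For tandems with cross traffic she applied a martingale at one server, keeping union bounds at the others. Ciucu and Mehri \cite{cm} established polynomial-exponential bounds for a single flow through nodes with i.i.d.\ service times, and worked them out for two nodes with exponential service. For a single flow and identical i.i.d.\ servers, long tandems are also described by limit theorems \cite{gw,martin}. We know of no published bound that removes all the factors in (\ref{union}) in the presence of multi-hop cross traffic and time-correlated service.

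In this paper we give such a bound for in-trees whose flows and servers are mutually independent, stationary and associated in time. Association \cite{epw} is the form of dependence for which demimartingales were introduced \cite{nw}, and we use it directly. We sum over the ladder epochs of the difference between the net input of a node and that of its predecessors, with weights given by the ladder heights. Ladder decompositions are classical for random walks \cite{feller}, where they rest on independent increments. Here they rest on the fact that a ladder height is a monotone function of the increments. No Markov or mixing assumption is needed.

Section \ref{sec:model} describes the model. Section \ref{sec:bounds} states and proves the bounds and compares them with exact results. Section \ref{sec:concl} concludes.

\section{Notation and Assumptions}
\label{sec:model}

Time is discrete, and the network is empty at time $0$. For a sequence of increments $z(n)$ and $s\le t$, we write $Z(s,t)=\sum_{s<n\le t}z(n)$ and $Z(t,s)=-Z(s,t)$.

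The $N$ nodes form an in-tree. Every node $h$ except the root has one successor $h^+$, and $j\to h$ means $j^+=h$. There are finitely many flows. Flow $i$ has non-negative increments, enters at node $f_i$, follows successors, and leaves after node $l_i$. The amounts that have entered and left the network by time $t$ are $A_i(t)=A_i(0,t)$ and $D_i(t)$. Buffers are unlimited, links have no latency, and no node emits more of a flow than it has received.

Node $h$ has a service process $S_h$ with real increments, and is work conserving in the following sense. If it holds data at each of the times $s+1,\dots,t$, its total output in $(s,t]$ is at least $S_h(s,t)$. Nothing else is assumed about scheduling.

The flow of interest, flow $0$, enters at a leaf and crosses nodes $1,\dots,H$, where $H$ is the root. The end-to-end backlog and delay are
\[
B(t)=\sum_{i:\,l_i=H}\bigl(A_i(t)-D_i(t)\bigr),\qquad
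W(t)=\min\{d\in\{0,\dots,t\}:A_0(t-d)\le D_0(t)\}.
\]
Thus $B$ counts flow $0$ and every other flow that is routed through the root.

We treat flows and servers alike as \emph{components}. A flow is the component $Z_i=A_i$, which visits the nodes of its route. A server is the component $Z_i=-S_h$, which visits only node $h$. Let $\cI_h$ be the set of components that visit $h$. It splits into the set $\cE_h$ of those whose first node is $h$, and the set $\cT_h$ of those in transit from a predecessor. Let $\cL_h$ be the set of components whose last node is a predecessor of $h$. With $X_h=\sum_{i\in\cI_h}Z_i$, we have
\begin{equation}
X_h-\sum_{j\to h}X_j=\sum_{i\in\cE_h}Z_i-\sum_{i\in\cL_h}Z_i .
\label{cancel}
\end{equation}

A family of random variables is \emph{associated} if any two bounded, coordinatewise non-decreasing functions of finitely many of them have non-negative covariance. The property is preserved by changing all signs, by non-decreasing maps, by joining independent families, and by weak limits \cite{epw}. It implies $\E\prod_q\varphi_q\ge\prod_q\E\varphi_q$ for non-negative non-decreasing $\varphi_q$. It also implies $\E[\varphi 1_F]\le\E[\varphi]P(F)$ for such a $\varphi$ and a decreasing event $F$. Both inequalities extend to increasing limits of such functions.

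\emph{Throughout, the increment sequences $(z_i(n))_{n\in\mathbb Z}$ of the components are mutually independent, and each is stationary and associated.} Examples include i.i.d.\ sequences, Gaussian sequences with non-negative covariances \cite{pitt}, stochastically monotone Markov chains on the line, and non-decreasing functions of these. By independence, shifting each sequence by its own amount does not change the joint law.

For every real $\eta$, association makes $\E e^{\eta Z_i(0,n)}$ supermultiplicative in $n$. Hence
\begin{equation}
\Lambda_i(\eta)=\lim_{n\to\infty}\frac1n\log\E e^{\eta Z_i(0,n)}\in(-\infty,\infty]
\quad\text{exists, and}\quad
\E e^{\eta Z_i(0,n)}\le e^{n\Lambda_i(\eta)}.
\label{mgf}
\end{equation}
Put $\alpha_i(\eta)=\Lambda_i(\eta)/\eta$, a non-decreasing function. For a flow it is the effective bandwidth \cite{chang}. For server $h$ it equals $-\beta_h(\eta)$, where $\beta_h$ is the effective capacity. In (\ref{union}), $\Delta_h(\theta)=-\sum_{i\in\cI_h}\alpha_i(\theta)$.

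A further property, which is optional, improves the constants. We call a flow \emph{tilt-stable} if its increments remain associated when the law is reweighted by $e^{\theta Z_i(s,t)}$, for all $s\le t$ and all $\theta>0$ with $\Lambda_i(\theta)<\infty$. The following flows are tilt-stable.
\begin{itemize}
\item Non-negative linear combinations of independent variables, since these variables stay independent under the reweighting. This includes i.i.d.\ traffic and autoregressive traffic with non-negative coefficients.
\item Integrals of non-negative functions against a Poisson measure, such as M/G/$\infty$ and Poisson cluster traffic. The reweighted measure is Poisson, and so is associated \cite{lp}.
\item Non-decreasing functions of a finite Markov chain whose transition matrix is totally positive of order two, such as on-off sources with non-negative correlation. The reweighting preserves the lattice condition of \cite{fkg}.
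\end{itemize}
A node is \emph{regular} if every flow that enters the network there and visits more than one node is tilt-stable.

\section{Probabilistic Bounds on Backlog and Delay}
\label{sec:bounds}

Fix $\theta>0$ and a real number $r_i$ for each component. Suppose that $\gamma_h>0$ satisfies
\begin{equation}
\sum_{i\in\cE_h}\Lambda_i(\theta+\gamma_h)+\theta\sum_{i\in\cT_h}r_i+\sum_{i\in\cL_h}\Lambda_i(-\gamma_h)\le0 .
\label{node}
\end{equation}
We then call $\kappa_h$ a \emph{valid factor} for node $h$ in each of the following cases.
\begin{itemize}
\item[(G)] $r_i\ge\alpha_i(\theta+\gamma_h)$ for all $i\in\cE_h$, and $\kappa_h=1+2\theta/\gamma_h$.
\item[(R)] Node $h$ is regular, $r_i\ge\alpha_i(\theta)$ for all $i\in\cE_h$, and $\kappa_h=1+\theta/\gamma_h$.
\item[(Z)] Node $h$ is regular, $r_i\ge\alpha_i(\theta)$ for all $i\in\cE_h$, all increments are integers, and $\kappa_h=1+(1-e^{-\theta})/(e^{\gamma_h}-1)$.
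\end{itemize}

\begin{theorem}
\label{main}
Consider an in-tree of work-conserving nodes with mutually independent, stationary, associated components, as in Section \ref{sec:model}. The following bounds hold for every $t\ge0$.
\begin{enumerate}
\item Moment bound: If every node has a valid factor, then
\begin{equation}
\E e^{\theta B(t)}\le\prod_h\kappa_h .
\label{moment}
\end{equation}
\item Backlog and delay bounds: Suppose that every node $h\ne1$ has a valid factor, that $r_i\ge\alpha_i(\theta)$ for $i\in\cI_1$, and that $\sum_{i\in\cI_1}r_i\le0$. Then, for $x\ge0$ and integer $d\ge0$,
\begin{equation}
P\{B(t)>x\}\le\varepsilon(x),\qquad P\{W(t)>d\}\le\varepsilon(r_0d),\qquad
\varepsilon(x)=c_H\,e^{-\theta x}\prod_{h\ne1}\kappa_h .
\label{tail}
\end{equation}
Here $c_1=1$, and $c_H=(H-1)!\,\bigl(e/(H-1)\bigr)^{H-1}\le e\sqrt H$ for $H\ge2$.
\end{enumerate}
\end{theorem}

If all nodes are regular, we can take $r_i=\alpha_i(\theta)$. Condition (\ref{node}) is then a separate convex inequality in one variable for each node, and its left side equals $-\theta\Delta_h(\theta)$ at $\gamma_h=0$. Without regularity we can take $r_i=\alpha_i(\theta+\gamma)$ with a common small $\gamma$. In both cases the theorem applies to every $\theta$ allowed in (\ref{union}), provided the $\Lambda_i$ are finite near $0$ and near $\theta$.

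In the setting of \cite{ak}, a single flow with effective bandwidth $\alpha$ crosses a tandem. Nodes $2,\dots,H$ are then automatically regular. So (\ref{tail}) holds with $r_0=\alpha(\theta)$ and $\kappa_h=1+\theta/\gamma_h$ whenever
\[
\alpha(\theta)\le\beta_1(\theta),\qquad
\theta\alpha(\theta)+\gamma_h\beta_{h-1}(-\gamma_h)\le(\theta+\gamma_h)\beta_h(\theta+\gamma_h)\quad(2\le h\le H).
\]

The next result shows that the factors can be kept bounded in heavy traffic. Write $\bar z_i=\E z_i(1)$.

\begin{corollary}
\label{heavy}
In the setting of Theorem \ref{main}, let $\delta,v>0$ and $v_i\ge0$. Suppose that every component satisfies $\Lambda_i(\eta)\le\bar z_i\eta+v_i\eta^2/2$ for $|\eta|\le2\delta/v$, and that every node satisfies
\[
\sum_{i\in\cI_h}\bar z_i\le-\delta,\qquad\sum_{i\in\cI_h}v_i\le v .
\]
Then, for all $t,x\ge0$ and integer $d\ge0$,
\[
\E B(t)\le3.05\,\frac{Nv}{\delta},\qquad
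P\{B(t)>x\}\le21^Ne^{-\delta x/v},\qquad
P\{W(t)>d\}\le\sqrt H\,21^Ne^{-\delta\bar z_0d/v}.
\]
\end{corollary}

The proof of the theorem uses four lemmas. For a real sequence $U(0),U(1),\dots$, define the \emph{ladder heights}
\[
J(0)=\infty,\qquad J(n)=\Bigl[\min_{0\le u<n}\{U(n)-U(u)\}\Bigr]^+\quad(n\ge1),
\]
where $[a]^+=\max(a,0)$. The interval $(U(n)-J(n),U(n)]$ consists of the levels that are first reached or exceeded at time $n$. For $n\le T$, these intervals partition $(-\infty,\max_{n\le T}U(n)]$. The event that a given level is first reached at time $n$ is not monotone in the increments of $U$. The length $J(n)$, however, is non-decreasing in them.

\begin{lemma}
\label{expand}
Let $V(0)\ge V(1)\ge\cdots$ be real. Let $\varphi\ge0$ be non-decreasing, and put $\Phi(y)=\theta\int_{-\infty}^y\varphi(u)\,du$. Then
\[
\Phi\Bigl(\sup_{n\ge0}\{U(n)+V(n)\}\Bigr)\le\theta\sum_{n\ge0}\int_0^{J(n)}\varphi\bigl(U(n)+V(n)-y\bigr)\,dy .
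\]
\end{lemma}
\pf{Proof} For each $T$, the partition gives
\[
\Phi(U(T)+V(T))\le\theta\sum_{n\le T}\int_{U(n)-J(n)}^{U(n)}\varphi(u+V(T))\,du .
\]
Replace $V(T)$ by $V(n)\ge V(T)$, and take the supremum over $T$. $\blacksquare$

\medskip
The second lemma is the main estimate. It allows each process a lead-in of $m_i$ slots, which will represent the time a flow spends at other nodes.

\begin{lemma}
\label{ladder}
Let $\cE$ and $\cL$ be disjoint finite sets indexing mutually independent, stationary, associated sequences. Let $\gamma>0$, $c\in\mathbb R$ and $\theta_i\ge0$ satisfy
\begin{equation}
c+\sum_{i\in\cE}\Lambda_i(\theta_i+\gamma)+\sum_{i\in\cL}\Lambda_i(-\gamma)\le0 .
\label{cond}
\end{equation}
For $i\in\cE$, take integers $m_i\ge0$ and reals $r_i$, with $r_i\ge\alpha_i(\theta_i+\gamma)$ whenever $m_i>0$. Put $\xi_i=Z_i(-m_i,0)-m_ir_i$, $\xi=\sum_{\cE}\xi_i$, and
\[
U(n)=\sum_{\cE}Z_i(0,n)-\sum_{\cL}Z_i(0,n),\qquad
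\Xi(n)=\exp\Bigl\{cn+\sum_{\cE}\theta_i\bigl(\xi_i+Z_i(0,n)\bigr)\Bigr\}.
\]
With $J$ the ladder heights of $U$,
\[
\Sigma:=\sum_{n\ge0}\E\Bigl[\Xi(n)\min\bigl\{J(n),[\xi+U(n)]^+\bigr\}\Bigr]\le\frac1\gamma .
\]
If all $m_i=0$, then $\Sigma=\sum_{n\ge1}\E[\Xi(n)J(n)]$. If moreover the increments are integers, then $\Sigma\le1/(e^\gamma-1)$.
\end{lemma}
\pf{Proof} By monotone convergence in $c$, we may assume that the left side of (\ref{cond}) equals $-\epsilon<0$. Let
\[
\mathcal Y(n)=(0,\infty)\cap\bigl(\xi+U(n)-J(n),\ \xi+U(n)\bigr].
\]
These sets are disjoint for distinct $n$, and the length $\ell(n)$ of $\mathcal Y(n)$ is the minimum that appears in $\Sigma$. The product $\Xi(n)\ell(n)$ is a non-negative, non-decreasing function of the associated family formed by $z_i$, $i\in\cE$, and $-z_i$, $i\in\cL$.

We bound the powers of $\Sigma$ by laying copies end to end. Put $m_i=r_i=0$ for $i\in\cL$. Fix $k\ge1$. For $\mathbf n=(n_1,\dots,n_k)\in\mathbb N_0^k$, let a subscript $q$ mean that each sequence $z_i(\cdot)$ is replaced by
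\[
z_i(\,\cdot+n_1+\dots+n_{q-1}+qm_i).
\]
Each copy has the original law, so association gives
\begin{equation}
\Sigma^k\le\sum_{\mathbf n}\E\prod_{q=1}^k\Xi_q(n_q)\,\ell_q(n_q).
\label{power}
\end{equation}
Let $T=n_1+\dots+n_k$. The $k$ copies use consecutive blocks of sequence $i$ that exactly fill $(0,T+km_i]$. Put
\[
\hat Z_i(T)=Z_i(0,T+km_i)-km_ir_i,\qquad\hat U(T)=\sum_{\cE}\hat Z_i(T)-\sum_{\cL}\hat Z_i(T).
\]
Then
\[
\prod_q\Xi_q(n_q)=\exp\Bigl\{cT+\sum_{\cE}\theta_i\hat Z_i(T)\Bigr\},\qquad
\sum_q(\xi+U)_q(n_q)=\hat U(T).
\]
Both expressions depend on $\mathbf n$ only through $T$.

Now fix a sample path. The product $\prod_q\ell_q(n_q)$ is the volume of the box $\prod_q\mathcal Y_q(n_q)\subset(0,\infty)^k$. Boxes of distinct vectors $\mathbf n$ are disjoint. Indeed, at the first index $q$ where two vectors differ, they use the same shifts and hence the same family of disjoint sets $\mathcal Y_q(\cdot)$. Every box with total $T$ lies in the simplex $\{y:\sum_qy_q\le\hat U(T)\}$. Therefore
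\begin{equation}
\sum_{\mathbf n:\ \sum_q n_q=T}\ \prod_q\ell_q(n_q)\le\int_{(0,\infty)^k}e^{\gamma(\hat U(T)-\sum_qy_q)}\,dy=\gamma^{-k}e^{\gamma\hat U(T)} .
\label{volume}
\end{equation}
Insert this in (\ref{power}). By independence, (\ref{mgf}) and the condition on the $r_i$,
\[
(\gamma\Sigma)^k\le\sum_{T\ge0}\E\exp\Bigl\{cT+\sum_{\cE}(\theta_i+\gamma)\hat Z_i(T)-\gamma\sum_{\cL}\hat Z_i(T)\Bigr\}\le\sum_{T\ge0}e^{-\epsilon T}.
\]
The right side is finite and does not depend on $k$, so $\gamma\Sigma\le1$.

If all $m_i=0$, then $\xi=0$ and $\ell(0)=0$. Also $\ell(n)=J(n)$ for $n\ge1$, because $J(n)\le[U(n)]^+$. With integer increments, the points of a box satisfy $\sum_q\lceil y_q\rceil\le\hat U(T)$. We may then replace $y_q$ by $\lceil y_q\rceil$ in (\ref{volume}), which turns $\gamma^{-k}$ into $(e^\gamma-1)^{-k}$. $\blacksquare$

\medskip
For tilt-stable flows, the next lemma disposes of the lead-in at no cost.

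\begin{lemma}
\label{tilt}
Let $z$ be the increments of a tilt-stable flow with $\Lambda(\theta+\gamma)<\infty$, where $\theta,\gamma>0$. There is a stationary associated sequence $\tilde z$ with $\tilde\Lambda(\gamma)\le\Lambda(\theta+\gamma)-\Lambda(\theta)$ such that
\[
\E\bigl[e^{\theta Z(s,t)}\varphi(z)\bigr]\le e^{(t-s)\Lambda(\theta)}\,\E\varphi(\tilde z)
\]
for all $s\le t$ and all non-decreasing functions $\varphi\ge0$ of finitely many coordinates. If $z$ is integer valued, so is $\tilde z$.
\end{lemma}
\pf{Proof} For a finite interval $I$, let $Z(I)$ be the sum of the increments in $I$. Let $\E_I$ denote expectation under the law reweighted by $e^{\theta Z(I)}$. If $I\subset I'$, then $\E_{I'}$ is obtained from the associated law $\E_I$ by a non-decreasing weight. Hence $\E_I\varphi\le\E_{I'}\varphi$.

Fix $M$ and $n$, and let $I_k=(-M,kn+M]$. Split $(0,kn]$ into $k$ blocks of length $n$. Using $z\ge0$, association, the monotonicity just shown, and stationarity, we get
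\[
\frac{\E e^{(\theta+\gamma)Z(I_k)}}{\E e^{\theta Z(I_k)}}\ge\E_{I_k}e^{\gamma Z(0,kn)}\ge\bigl(\E_{I_1}e^{\gamma Z(0,n)}\bigr)^k .
\]
Taking $k$th roots and letting $k\to\infty$ gives
\begin{equation}
\E_{I_1}e^{\gamma Z(0,n)}\le e^{n(\Lambda(\theta+\gamma)-\Lambda(\theta))}\quad\text{for every }M.
\label{tiltmgf}
\end{equation}
As $I\uparrow\mathbb Z$, the finite-dimensional laws are thus tight and stochastically increasing, so they converge weakly. Let $\tilde z$ have the limit law. It is associated and stochastically dominates every reweighted law. It is stationary, because the limit does not depend on how $I$ grows. Integer values are preserved in the limit. Inequality (\ref{tiltmgf}) and Fatou's lemma give the bound on $\tilde\Lambda$. The domination and (\ref{mgf}) give the inequality for $\varphi$. $\blacksquare$

\medskip
The last lemma starts the induction for part 2 of the theorem. For independent increments it is Kingman's martingale bound \cite{kingman}.

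\begin{lemma}
\label{first}
Take finitely many components with $r_i\ge\alpha_i(\theta)$ and $\sum_ir_i\le0$, and integers $m_i\ge0$. Then, for all real $x$,
\[
P\Bigl\{\sup_{n\ge0}\sum_i\bigl(Z_i(-m_i,n)-m_ir_i\bigr)>x\Bigr\}\le e^{-\theta x}.
\]
\end{lemma}
\pf{Proof} Fix $\epsilon>0$. For $k\ge0$, put
\[
U_k(n)=\sum_i\bigl(Z_i(0,n+km_i)-km_ir_i\bigr)-\epsilon n,\qquad M_k=\sup_{n\ge0}U_k(n).
\]
By (\ref{mgf}), $\E e^{\theta M_k}\le\sum_ne^{-\theta\epsilon n}$ for all $k$. Also $M_0\ge0$.

Let $J$ be the ladder heights of $U_k$. The weight $w(n)=e^{\theta U_k(n)}(1-e^{-\theta J(n)})$ is non-decreasing in the increments. It is the integral of $\theta e^{\theta y}$ over the $n$th ladder interval, so $\sum_nw(n)=e^{\theta M_k}$. The event
\[
F_n=\Bigl\{\sup_{u\ge n}U_{k+1}(u)-U_k(n)>x\Bigr\}
\]
is increasing and has probability $p=P\{M_1>x\}$. On $F_n$, the $n$th ladder interval lies below $M_{k+1}-x$. Hence
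\[
p\,\E e^{\theta M_k}\le\E\sum_nw(n)1_{F_n}\le e^{-\theta x}\,\E e^{\theta M_{k+1}} .
\]
Iteration shows that $(pe^{\theta x})^k$ is bounded in $k$, so $p\le e^{-\theta x}$. Let $\epsilon\downarrow0$ and shift each sequence by $m_i$. $\blacksquare$

\medskip
\pf{Proof of Theorem \ref{main}} Denote the observation time by $t_0$.

\emph{Step 1: sample paths.} This step is the known argument of paying multiplexing only once \cite{bns}. Put $\tau_{H^+}=t_0$. Working away from the root, let $\tau_h$ be the last time in $[0,\tau_{h^+}]$ at which node $h$ is empty. Its output in $(\tau_h,\tau_{h^+}]$ is at least $S_h(\tau_h,\tau_{h^+})$.

At time $\tau_h$, the cumulative input and output of every flow at node $h$ agree. So the outputs of flow $i$ in these intervals telescope along its route to $D_i(\tau_{l_i^+})-A_i(\tau_{f_i})\ge0$. Summing over the nodes gives
\[
\sum_{\text{flows }i}\bigl(A_i(\tau_{l_i^+})-D_i(\tau_{l_i^+})\bigr)\le\sum_hX_h(\tau_h,\tau_{h^+}).
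\]
The left side is at least $B(t_0)$. If $W(t_0)>d$, then $A_0(t_0-d)>D_0(t_0)\ge A_0(\tau_1)$. In that case $\tau_1<t_0-d$ and $B(t_0)>A_0(t_0-d,t_0)$.

Reverse time by replacing $z_i(n)$ with $z_i(t_0+1-n)$. This preserves the probabilistic assumptions and the functions $\Lambda_i$, and we keep the same notation. For $s\ge0$, define recursively
\begin{equation}
G_h(s)=\sup_{t\ge s}\Bigl\{X_h(s,t)+\sum_{j\to h}G_j(t)\Bigr\},
\label{rec}
\end{equation}
with the additional restriction $t\ge d$ when $h=1$. For statements about the backlog we take $d=0$. We have shown that
\begin{equation}
B(t_0)\le G_H(0)\quad\text{if }d=0,\qquad\text{and}\qquad W(t_0)>d\ \Longrightarrow\ G_H(0)>Z_0(0,d).
\label{path}
\end{equation}

\emph{Step 2: the quantity carried by the induction.} Call a vector of integers $\sigma=(\sigma_i)_{i\in\cI_h}$ \emph{admissible} at time $s$ if $\sigma_i\le s$ for all $i$, with equality for components that visit only one node. In the proof of part 2 we also allow $\sigma_0=d$. Put
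\[
\hat G_h(s,\sigma)=G_h(s)+\sum_{i\in\cI_h}\bigl(Z_i(\sigma_i,s)-r_i(s-\sigma_i)\bigr).
\]
Unroll (\ref{rec}). Up to a constant, $\hat G_h(s,\sigma)$ is a countable supremum of sums. In each sum, every component whose first node is $h$ or upstream of $h$ appears once, over an interval of non-negative length. When $\sigma_0=d$, this uses the restriction at node $1$. So $\hat G_h(s,\sigma)$ depends only on those components and is non-decreasing in their increments.

\emph{Step 3: one node.} Let $h$ be any node in part 1, or any node other than $1$ in part 2. Fix $s$ and an admissible $\sigma$. Then $m_i=s-\sigma_i\ge0$ for $i\in\cE_h$. For $n\ge0$, put $\sigma^n_i=\sigma_i$ for $i\in\cT_h$ and $\sigma_i^n=s+n$ for $i\in\cL_h$. The restriction of $\sigma^n$ to each predecessor is admissible at time $s+n$. Define
\begin{align*}
R(n)&=\sum_{j\to h}\hat G_j(s+n,\sigma^n),\\
Y(n)&=\sum_{\cE_h}\bigl(Z_i(\sigma_i,s+n)-m_ir_i\bigr)+n\sum_{\cT_h}r_i,\\
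U(n)&=\sum_{\cE_h}Z_i(s,s+n)-\sum_{\cL_h}Z_i(s,s+n).
\end{align*}
By (\ref{rec}), $\hat G_h(s,\sigma)=\sup_n\{Y(n)+R(n)\}$. Since the network is a tree, the summands of $R(n)$ are independent of each other and of the components in $\cE_h$.

Let $\varphi\ge0$ be non-decreasing, left-continuous and not identically zero, and let $\Phi$ be as in Lemma \ref{expand}. We claim that, for any finite constant $C$,
\begin{equation}
\E\varphi(b+R(n))\le Ce^{\theta b}\ \ \text{for all }b,n
\quad\Longrightarrow\quad
\E\Phi\bigl(b+\hat G_h(s,\sigma)\bigr)\le C\kappa_he^{\theta b}\ \ \text{for all }b.
\label{step}
\end{equation}
The hypothesis makes every $R(n)$ finite almost surely. By (\ref{cancel}), the sequence $V(n)=b+Y(n)+R(n)-U(n)$ equals
\[
\sum_{j\to h}\bigl(X_j(s,s+n)+G_j(s+n)\bigr)
\]
plus a term that does not depend on $n$. By (\ref{rec}), each summand is the supremum of a fixed function over a set that shrinks as $n$ grows. Thus $V$ is non-increasing. With $J$ the ladder heights of $U$, Lemma \ref{expand} gives
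\[
\E\Phi\bigl(b+\hat G_h(s,\sigma)\bigr)\le\theta\sum_{n\ge0}\int_0^\infty\E\bigl[1_{\{J(n)>y\}}\,\varphi\bigl(b+Y(n)-y+R(n)\bigr)\bigr]\,dy .
\]
Condition on the components in $\cE_h$, which fixes $Y(n)$. In the remaining increments, the event $\{J(n)>y\}$ is decreasing and $R(n)$ is non-decreasing. By association, the conditional expectation of the product is at most the product of the conditional expectations. Applying the hypothesis and integrating over $y$, we obtain
\begin{equation}
\E\Phi\bigl(b+\hat G_h(s,\sigma)\bigr)\le Ce^{\theta b}\sum_{n\ge0}\E\bigl[e^{\theta Y(n)}\bigl(1-e^{-\theta J(n)}\bigr)\bigr].
\label{sum}
\end{equation}

It remains to bound this sum by $\kappa_h$. The term $n=0$ is at most $1$, by (\ref{mgf}) and $r_i\ge\alpha_i(\theta)$. The other terms add up to at most $\theta K$, where
\[
K=\sum_{n\ge1}\E\bigl[e^{\theta Y(n)}J(n)\bigr].
\]
For integer increments they add up to at most $(1-e^{-\theta})K$. By stationarity, we may compute $K$ with $s=0$. Put $c=\theta\sum_{\cT_h}r_i$.

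In case (G), apply Lemma \ref{ladder} to $\cE_h$ and $\cL_h$ with all $\theta_i=\theta$. Then (\ref{cond}) is (\ref{node}), and $\Xi(n)=e^{\theta Y(n)}$. On $\{\xi\ge0\}$, the minimum in that lemma equals $J(n)$ for $n\ge1$, so this event contributes at most $1/\gamma_h$ to $K$. On $\{\xi<0\}$, the variable $e^{\theta Y(n)}$ is at most its value with all $m_i=0$. A second application of the lemma bounds this contribution by $1/\gamma_h$. Hence $K\le2/\gamma_h$.

In cases (R) and (Z), let $\mathcal M\subset\cE_h$ be the set of flows that visit more than one node. All other members of $\cE_h$ have $m_i=0$. Apply Lemma \ref{tilt} to each $i\in\mathcal M$ in turn, conditionally on the other sequences, with $J(n)$ as the non-decreasing function. Since $\theta r_i\ge\Lambda_i(\theta)$, this replaces the factor $e^{\theta(Z_i(-m_i,n)-m_ir_i)}$ by $e^{n\Lambda_i(\theta)}$. It also replaces $z_i$ by an independent $\tilde z_i$ inside $J(n)$. The resulting upper bound on $K$ is the sum $\Sigma$ of Lemma \ref{ladder} with the following data:
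\[
\text{all }m_i=0,\qquad\theta_i=0\ \text{ on }\mathcal M,\qquad\theta_i=\theta\ \text{ on }\cE_h\setminus\mathcal M,\qquad c+\sum_{\mathcal M}\Lambda_i(\theta)\ \text{ in place of }c.
\]
Condition (\ref{cond}) follows from (\ref{node}) and $\Lambda_i(\theta)+\tilde\Lambda_i(\gamma_h)\le\Lambda_i(\theta+\gamma_h)$. Hence $K\le1/\gamma_h$ in case (R), and $K\le1/(e^{\gamma_h}-1)$ in case (Z). This proves (\ref{step}).

\emph{Step 4: part 1.} Take $\varphi(y)=e^{\theta y}$, so that $\Phi=\varphi$. At a leaf, $R(n)=0$. Induction from the leaves, using (\ref{step}) and the independence of the summands of $R(n)$, gives
\begin{equation}
\E e^{\theta\hat G_h(s,\sigma)}\le\prod_{j\preceq h}\kappa_j
\label{sub}
\end{equation}
for all $s$ and all admissible $\sigma$. Here $j\preceq h$ means that $j$ is $h$ or upstream of $h$. Taking $h=H$, $s=0$ and $\sigma=0$ proves (\ref{moment}).

\emph{Step 5: part 2.} The proof of (\ref{sub}) still applies at every node outside the path $1,\dots,H$. Put $\varphi_0(y)=1_{\{y>0\}}$ and $\varphi_k(y)=([\theta y]^+)^k/k!$ for $k\ge1$. If $\varphi=\varphi_k$, then $\Phi=\varphi_{k+1}$. We show that, for $h=1,\dots,H$,
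\begin{equation}
\E\varphi_{h-1}\bigl(b+\hat G_h(s,\sigma)\bigr)\le e^{\theta b}\prod_{j\preceq h,\ j\ne1}\kappa_j
\label{spine}
\end{equation}
for all $b$, all $s$ and all admissible $\sigma$.

For $h=1$, let $s'=\max(s,d)$. Since $\sum_{\cI_1}r_i\le0$,
\[
\hat G_1(s,\sigma)\le\sup_{t\ge s'}\sum_{i\in\cI_1}\bigl(Z_i(\sigma_i,t)-r_i(s'-\sigma_i)\bigr).
\]
Lemma \ref{first} with $m_i=s'-\sigma_i\ge0$ gives (\ref{spine}). For $h>1$, the variable $R(n)$ is the sum of $\hat G_{h-1}(s+n,\sigma^n)$ and independent terms that satisfy (\ref{sub}). Conditioning on those terms verifies the hypothesis of (\ref{step}) for $\varphi_{h-2}$, with $C$ the product of the factors strictly upstream of $h$, omitting node $1$. This proves (\ref{spine}).

Now take $h=H$, $s=0$, $k=H-1$ and $b=k/\theta-x$. On $\{\hat G_H(0,\sigma)>x\}$, the integrand in (\ref{spine}) is at least $k^k/k!$, with $0^0=1$. Hence
\[
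P\{\hat G_H(0,\sigma)>x\}\le\varepsilon(x).
\]
For the backlog, take $d=0$ and $\sigma=0$, and use (\ref{path}). For the delay, take $\sigma_0=d$ and all other $\sigma_i=0$. Then $\hat G_H(0,\sigma)=G_H(0)-Z_0(0,d)+r_0d$, and (\ref{path}) gives the claim with $x=r_0d$. The estimate on $c_H$ follows from $k!\le e\sqrt k\,(k/e)^k$ for $k\ge1$. $\blacksquare$

\medskip
At any node we may instead bound $1-e^{-\theta J(n)}$ by $1$ in (\ref{sum}). With $r_i=\alpha_i(\theta)$, this returns the factor in (\ref{union}). The two kinds of factor can therefore be mixed, which is useful at lightly loaded nodes.

\medskip
\pf{Proof of Corollary \ref{heavy}} Subtracting a non-negative constant from the increments of $S_h$ preserves work conservation and the quadratic bound on its $\Lambda_i$. So we may assume that $\sum_{\cI_h}\bar z_i=-\delta$ for every $h$. Let $k_h$ be the number of predecessors of $h$, and choose
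\[
\theta=\frac\delta v,\qquad\gamma_h=\frac{\theta}{3k_h+7},\qquad r_i=\bar z_i+\frac47\theta v_i .
\]
Since $\theta+\gamma_h\le8\theta/7$, we have $r_i\ge\alpha_i(\theta+\gamma_h)$ for all $i$ and $h$. By (\ref{cancel}),
\[
\sum_{\cE_h}\bar z_i-\sum_{\cL_h}\bar z_i=(k_h-1)\delta .
\]
Also $\sum_{\cL_h}v_i\le k_hv$. The left side of (\ref{node}) is therefore at most
\[
-\theta\delta+\gamma_h(k_h-1)\delta+\frac{32}{49}\theta^2v+\frac12\gamma_h^2k_hv
\ \le\ \theta\delta\Bigl(-1+\frac13+\frac{32}{49}\Bigr)<0 .
\]
Here we used $\gamma_hk_h\le\theta/3$, which also gives $\gamma_hk_hv/2\le\delta$.

Thus $\kappa_h=6k_h+15$ is valid by case (G). Since $\sum_hk_h=N-1$, the inequality of arithmetic and geometric means gives $\prod_h\kappa_h\le21^N$. The two backlog bounds follow from (\ref{moment}) by Jensen's and Markov's inequalities, with $\log21<3.05$. For the delay, note that $\sum_{\cI_1}r_i\le-3\delta/7$, $r_0\ge\bar z_0$ and $\kappa_1=15>e$. The bound then follows from (\ref{tail}). $\blacksquare$

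\medskip
The order $Nv/\delta$ cannot be improved. Take a tandem with one Bernoulli flow of rate $(1-\delta)/2$ and Bernoulli servers of rate $(1+\delta)/2$. By Hoeffding's lemma, the corollary applies with $v=1/2$. In steady state every node has Bernoulli input \cite{hb} and mean backlog $(1-\delta)^2/(4\delta)$. Hence $\E B=(1-\delta)^2Nv/(2\delta)$, and the constant $3.05$ cannot be lowered below $1/2$.

To assess the factors themselves, consider the benchmark of \cite{ak}: one flow through $H$ identical M/M/1 queues. Arrivals and service have independent Poisson increments with means $\lambda$ and $\mu$ per slot. Let $\rho=\lambda/\mu<1$ and $0<\theta<\theta^*=-\log\rho$. In continuous time, the product form \cite{jackson} gives
\[
\E e^{\theta B}=m(\theta)^H,\qquad m(\theta)=\frac{1-\rho}{1-\rho e^\theta}.
\]
We use case (Z) with $r_i=\alpha_i(\theta)$. At node $1$, the choice $\gamma_1=\theta^*-\theta$ gives $\kappa_1=m(\theta)$. At the other nodes, equality in (\ref{node}) reads
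\[
(e^\gamma-1)(1-e^{-\theta-\gamma})=(1-e^{-\theta})(1-\rho e^\theta).
\]
This has a unique positive root, which satisfies $e^\gamma-1\le1-\rho e^\theta$. Substitution gives
\begin{equation}
\kappa_h=\frac{e^\gamma-\rho}{1-\rho e^\theta}\le m(\theta)+1 .
\label{mm1}
\end{equation}
These factors do not depend on the slot length. When the slot is repeatedly halved, $G_H(0)$ increases to the stationary backlog of the continuous-time tandem, so the bound holds there too. By (\ref{mm1}), the ratio of (\ref{moment}) to the exact value tends to $1$ as $\theta\uparrow\theta^*$, for every $H$ and every load. In contrast, each factor of (\ref{union}) is at least $m(\theta)/(\mu(1-\rho)^2)$.

Table \ref{tab} compares delay bounds at the operating point used in \cite{ak}, namely $\rho=0.7$ and $\mu d=112.5$. As there, the reference value is the Erlang tail of the continuous-time sojourn time. The last column is (\ref{union}) with $x=\alpha_0(\theta)d$, minimized over $\theta$, for $\mu=0.9$ and $d=125$.

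\begin{table}[h]
\centering
\caption{Delay violation probabilities for $H$ M/M/1 queues in series}
\label{tab}
\begin{tabular}{ccccc}
\hline
$H$ & Erlang tail & Bound (\ref{tail}) & $e^\theta$ used in (\ref{tail}) & Union bound\\
\hline
2 & $7.6\times10^{-14}$ & $5.7\times10^{-13}$ & 1.416 & $7.7\times10^{-10}$\\
5 & $1.3\times10^{-10}$ & $4.7\times10^{-9}$ & 1.38 & $2.3\times10^{-3}$\\
10 & $4.6\times10^{-7}$ & $1.1\times10^{-4}$ & 1.33 & $>1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

For in-trees with mutually independent, stationary, associated flows and servers, every union-bound factor of the moment generating function calculus can be replaced by a factor computed from effective bandwidths alone. Under a local sub-Gaussian condition, the resulting backlog bound has the optimal order $Nv/\delta$ and holds for any work-conserving scheduling. For identical M/M/1 queues, the moment bound is asymptotically exact at the critical exponent.

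The results require finite asymptotic effective bandwidths, so they give nothing for heavy-tailed traffic or for fractional Gaussian noise with long memory. The proof also uses the independence of different branches, and does not cover networks in which routes separate and meet again.

\begin{thebibliography}{99}
\bibitem{chang} C.-S. Chang, \emph{Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{fidler} M. Fidler, ``An end-to-end probabilistic network calculus with moment generating functions,'' in \emph{Proc. IEEE IWQoS}, 2006.
\bibitem{bns} A. Bouillard, P. Nikolaus, and J. Schmitt, ``Unleashing the power of paying multiplexing only once in stochastic network calculus,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 6, no. 2, 2022.
\bibitem{kingman} J. F. C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 60, 1964.
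\bibitem{duffield} N. G. Duffield, ``Exponential bounds for queues with Markovian arrivals,'' \emph{Queueing Systems}, vol. 17, 1994.
\bibitem{pc} F. Poloczek and F. Ciucu, ``Scheduling analysis with martingales,'' \emph{Performance Evaluation}, vol. 79, 2014.
\bibitem{ak} K. Angrishi and U. Killat, ``An approach using demisubmartingales for the stochastic analysis of networks,'' arXiv:1111.3063, 2011.
\bibitem{bouillard} A. Bouillard, ``Stochastic network calculus with localized application of martingales,'' arXiv:2211.05657, 2022.
\bibitem{cm} F. Ciucu and S. Mehri, ``Poly-exp bounds in tandem queues,'' arXiv:2304.10162, 2023.
\bibitem{gw} P. W. Glynn and W. Whitt, ``Departures from many queues in series,'' \emph{Ann. Appl. Probab.}, vol. 1, 1991.
\bibitem{martin} J. B. Martin, ``Limiting shape for directed percolation models,'' \emph{Ann. Probab.}, vol. 32, 2004.
\bibitem{epw} J. D. Esary, F. Proschan, and D. W. Walkup, ``Association of random variables, with applications,'' \emph{Ann. Math. Statist.}, vol. 38, 1967.
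\bibitem{nw} C. M. Newman and A. L. Wright, ``Associated random variables and martingale inequalities,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 59, 1982.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971, ch. XII.
\bibitem{pitt} L. D. Pitt, ``Positively correlated normal variables are associated,'' \emph{Ann. Probab.}, vol. 10, 1982.
\bibitem{lp} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017, ch. 20.
\bibitem{fkg} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Comm. Math. Phys.}, vol. 22, 1971.
\bibitem{hb} J. Hsu and P. J. Burke, ``Behavior of tandem buffers with geometric input and Markovian output,'' \emph{IEEE Trans. Commun.}, vol. 24, 1976.
\bibitem{jackson} J. R. Jackson, ``Networks of waiting lines,'' \emph{Operations Research}, vol. 5, 1957.
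\end{thebibliography}

\end{document}
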